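\documentclass[a4paper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\Sall}{\Sigma_{\rm all}}

\title{\LARGE\bf An Exact Robust Stability Condition for Instant MPC\\ above a Sharp Parameter Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter studies instant model predictive control (iMPC), in which a continuous-time primal-dual gradient algorithm with parameters $(\alpha,\beta)$ serves as the controller. The algorithm is left unchanged and its dissipativity is evaluated with a dynamic multiplier. The resulting stability condition contains that of Yoshida, Inoue, and Hatanaka. Let $\rho$ be the strong convexity modulus of the cost. If $\beta\rho\ge1$, the condition is necessary and sufficient for global stability over all plants with a given quadratic supply rate and all costs and convex constraints of the prescribed class. Over this class, iMPC is then stable exactly when no spurious equilibrium can occur. The threshold $1$ cannot be lowered; below it, our condition is only proved to be sufficient. Examples show that the certified plant gain can improve by an unbounded factor, and certify a DC motor design for which the original letter had only a simulation.
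\end{abstract}

\section{INTRODUCTION}
Model predictive control (MPC) obtains each control action from a constrained optimization problem, which can be too expensive to solve on embedded hardware. One remedy is to let the solver evolve together with the plant and to apply its current iterate. The solver is then part of the feedback loop, and its dynamics enter the stability analysis.

Several such schemes are known to be stable when the solver is fast enough relative to the plant \cite{Nicotra,Liao,Chen}. The instant MPC (iMPC) of Yoshida, Inoue, and Hatanaka \cite{YIH} needs no separation of time scales. Their main theorem guarantees stability by one matrix inequality, which sees the plant only through a supply rate, sees the cost only through a lower bound, and does not involve the inequality constraints. The condition is sufficient only. It fails for the better of the two designs simulated in \cite{YIH}, and reducing its conservatism is posed there as future work. Moriyasu, Kawaguchi, and Kashima \cite{MKK} extended iMPC to sampled data; their continuous-time result rests on the same inequality.

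This letter removes the conservatism entirely when $\beta\rho\ge1$, where $\beta$ is the derivative gain of the algorithm and $\rho$ is the strong convexity modulus of the cost. Both designs of \cite{YIH} lie in this range. We first give a sufficient condition that is valid for all parameters and contains the one in \cite{YIH} (Theorem~\ref{th:suff}). For $\beta\rho\ge1$ it is also necessary for stability over the whole class of plants, costs, and constraints (Theorem~\ref{th:exact}). For every smaller value of $\beta\rho$, this characterization has a counterexample (Theorem~\ref{th:sharp}). The main tool is an integral inequality for the projected dual dynamics that goes beyond their passivity.

Section II specifies the class of plants and optimization problems. Section III recalls iMPC and states the results. Section IV treats two examples, and Section V concludes. The proofs are collected in the Appendix.
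\smallskip

Notation: $|\cdot|$ is the Euclidean norm or the induced matrix norm. Vector inequalities are componentwise, and $\prec$, $\succeq$ denote the definiteness order. The columns of $\nabla g$ are the gradients of the components of $g$. Relations involving time derivatives hold almost everywhere.

\section{Problem Statement}

\subsection{Plant System and Dissipativity}
The plant is
\begin{align}
\dot x=\phi(x,u),\qquad x\in\R^n,\ u\in\R^m, \label{plant}
\end{align}
where $\phi$ is locally Lipschitz and $\phi(0,0)=0$. We fix a supply rate
\[
w(x,u):=x\T Q_cx+2x\T S_cu+u\T R_cu
\]
with symmetric $Q_c$ and $R_c\succeq0$.
\smallskip

\begin{assumption}\label{as:plant}
There is a positive definite, radially unbounded $C^2$ function $\mathcal S$ such that $\nabla\mathcal S(x)\T\phi(x,u)\le w(x,u)$ for all $(x,u)$.
\end{assumption}
\smallskip

Setting $x=0$ shows that no plant satisfies the assumption unless $R_c\succeq0$. The analysis in \cite{YIH} uses $\phi=A_cx+B_cu$ and $\mathcal S=\frac12|x|^2$.

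\subsection{Discrete-time MPC Framework}
Let $(A,B)$ be a discrete-time prediction model, and let $z$ stack the predicted inputs $u_0,\dots,u_{N-1}$ and states $x_1,\dots,x_N$. At the state $x$, MPC solves
\begin{align}
\min_z f(z)\ \ \text{s.t.}\ \ g(z)\le0,\ \ h(z,x):=Hz+Vx=0. \label{opt}
\end{align}
The blocks of $h$ are $Ax_j+Bu_j-x_{j+1}$ for $0\le j<N$, with $x_0=x$. Further equalities may be appended, since Theorems~\ref{th:suff} and \ref{th:exact} hold for arbitrary $H$ and $V$.

We fix $\rho>0$ and a symmetric matrix $F\succeq\rho I$.
\smallskip

\begin{assumption}\label{as:fg}
The functions $f$ and $g$ have locally Lipschitz gradients. The function $f(z)-\frac\rho2|z|^2$ and the components of $g$ are convex, and
\begin{align}
(\nabla f(z)-\nabla f(0))\T z\ge z\T Fz\quad\text{for all }z. \label{sector}
\end{align}
Moreover, $g(0)\le0$, and the set
\[
\mathcal M:=\{\mu\ge0:\ \nabla f(0)+\nabla g(0)\mu=0,\ \mu\T g(0)=0\}
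\]
is nonempty.
\end{assumption}
\smallskip

The number of inequalities is arbitrary and may be zero. In \cite{YIH}, $F$ is a multiple of $I$ and $\nabla f(0)=0$, so that $0\in\mathcal M$. The condition $g(0)\le0$ is implicit there; without it the origin is not an equilibrium.

\section{Instant Model Predictive Control}

\subsection{Realization of Instant MPC}
For $\alpha>0$, $\beta\ge0$, and $K:=1+2\alpha\beta$, the controller of \cite{YIH} is
\begin{subequations}\label{pd}
\begin{align}
\dot z&=-\nabla f(z)-\nabla g(z)\mu-KH\T(\lambda+\beta\dot\lambda),\label{pd1}\\
\dot\mu&=[g(z)]^+_\mu,\qquad \mu(0)\ge0,\label{pd2}\\
\dot\lambda&=(1+\alpha\beta)^{-1}(-\alpha\lambda+h(z,x)),\label{pd3}
\end{align}
\end{subequations}
with the output $u=Ez:=u_0$. The $i$th component of $[g]^+_\mu$ is $g_i$ if $\mu_i>0$ and $\max\{0,g_i\}$ if $\mu_i=0$. Hence
\begin{align}
\mu\ge0,\qquad \dot\mu\ge g(z),\qquad \mu\T\dot\mu=\mu\T g(z). \label{proj}
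\end{align}

The loop formed by (\ref{plant}) and (\ref{pd}) is denoted by $\Sall$. It is a projected dynamical system with locally Lipschitz data. Its absolutely continuous solutions exist locally and continue as long as they remain bounded \cite{NZ,CMC}.

We use the constants
\begin{align*}
\gamma&:=2\beta+1/\alpha, & a&:=\alpha/(1+\alpha\beta),\\
b&:=\max\{a,\min\{\rho,1/\beta\}\}, & \sigma&:=\beta b,
\end{align*}
with $1/0=\infty$. Since $\beta a<1$, we have $\beta a\le\sigma\le1$, and $\sigma=1$ if and only if $\beta\rho\ge1$.

\subsection{Equilibrium Analysis}
At an equilibrium, (\ref{pd3}) gives $K\lambda=\gamma h$. Equations (\ref{pd1}) and (\ref{pd2}) then become the KKT conditions for
\begin{align}
z_\gamma(x):=\mathop{\rm arg\,min}_{g(z)\le0}\ f(z)+\tfrac\gamma2|h(z,x)|^2. \label{pen}
\end{align}
Thus the steady states of iMPC solve (\ref{opt}) with the equality constraint replaced by a penalty of weight $\gamma$. Every point of
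\[
\mathcal E:=\{(x,z,\mu,\lambda)=(0,0,\mu^e,0):\ \mu^e\in\mathcal M\}
\]
is an equilibrium of $\Sall$. We call an equilibrium with $x\ne0$ {\it spurious}. The steady states will be described by the quadratic form
\[
q(z,x):=z\T Fz+\gamma(Hz)\T h(z,x),
\]
which satisfies $q(z_\gamma(x),x)\le0$; see Appendix~\ref{ap:exact}.

\subsection{Dissipativity of Instant MPC and Stability Assurance}
The transfer function from $h$ to $K(\lambda+\beta\dot\lambda)$ is $a\gamma(1+\beta s)/(s+a)$. We filter (\ref{pd1}) by
\[
M(s)=\frac{b(s+a)}{a(s+b)}=1+\frac{b-a}{a}\cdot\frac{s}{s+b}.
\]
When $\sigma=1$, the product of the two is the constant $\gamma$, so the dynamics of $\lambda$ disappear. For this to be useful, the gradient and the dynamics of $\mu$ must remain passive after filtering by $s/(s+b)$. The first lemma shows that they do.
\smallskip

\begin{lemma}\label{le:mult}
Let Assumption~\ref{as:fg} hold, let $\mu^e\in\mathcal M$, and suppose that $b\le\rho$. Let $z$ be continuous on $[0,T]$, let $\mu$ solve (\ref{pd2}), and let
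\begin{align}
\dot r=-br+\nabla f(z)-bz+\nabla g(z)\mu \label{filter}
\end{align}
with $r(0)=0$. Then $\int_0^Tz\T\dot r\,dt\ge-\frac12|\mu(0)-\mu^e|^2$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:mult}.
\end{IEEEproof}
\smallskip

For $p>0$, define the supply rate
\[
w_p(z,x):=-q(z,x)+\frac{(1-\sigma)\gamma}{4p}\,|Hz+p\,h(z,x)|^2 .
\]

\begin{lemma}\label{le:diss}
Let Assumption~\ref{as:fg} hold. For all $p,\varepsilon>0$ there is a constant $C$ such that, for every $\mu^e\in\mathcal M$, every continuous input $x$, and every solution of (\ref{pd}) on an interval $[0,T]$,
\begin{align*}
&\tfrac12|z(T)|^2+\tfrac12|\mu(T)-\mu^e|^2
\le\int_0^T\!\big(w_p(z,x)+\varepsilon|z|^2\big)dt\\
&\qquad\qquad+C\big(|z(0)|^2+|\mu(0)-\mu^e|^2+|\lambda(0)|^2\big).
\end{align*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:diss}.
\end{IEEEproof}
\smallskip

If $\beta\rho\ge1$, then $w_p=-q$. In that case the dynamic controller obeys, in integral form, the bound satisfied by the static map $z_\gamma$.

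In the variable $(z,x)$, the form $\delta w(x,Ez)-q(z,x)$ has the matrix
\begin{align*}
Q_0(\delta):={}&\delta\begin{bmatrix}E\T R_cE&E\T S_c\T\\ S_cE&Q_c\end{bmatrix}\\
&-\begin{bmatrix}F+\gamma H\T H&\frac\gamma2H\T V\\ \frac\gamma2V\T H&0\end{bmatrix}.
\end{align*}
With $J_p:=[\,(1+p)H\ \ pV\,]$, the form $\delta w+w_p$ has the matrix
\[
Q(\delta,p):=Q_0(\delta)+\frac{(1-\sigma)\gamma}{4p}J_p\T J_p .
\]

\begin{theorem}\label{th:suff}
Let Assumptions~\ref{as:plant} and \ref{as:fg} hold, and suppose that $Q(\delta,p)\prec0$ for some $\delta,p>0$. Then every point of $\mathcal E$ is Lyapunov stable, and every solution of $\Sall$ exists for all $t\ge0$ and converges to a point of $\mathcal E$. If $g(0)<0$, then along each solution $\mu$ is zero after a finite time and $(x,z,\lambda)$ decays exponentially, with constants that may depend on the solution.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:suff}.
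\end{IEEEproof}
\smallskip

The next theorem is the main result.
\smallskip

\begin{theorem}\label{th:exact}
If $\beta\rho\ge1$, the following statements are equivalent.
\begin{itemize}
\item[(a)] $Q_0(\delta)\prec0$ for some $\delta>0$.
\item[(b)] The conclusions of Theorem~\ref{th:suff} hold for all plants and all $(f,g)$ satisfying Assumptions~\ref{as:plant} and \ref{as:fg}.
\item[(c)] For all such plants and $(f,g)$, the origin of the ideal loop $\dot x=\phi(x,Ez_\gamma(x))$ is globally asymptotically stable.
\item[(d)] $\Sall$ has no spurious equilibrium whenever the plant is linear and satisfies Assumption~\ref{as:plant} with $\mathcal S=\frac12|x|^2$, the cost is $\frac12z\T Fz$, and $g$ is a scalar affine function with $g(0)\le0$.
\end{itemize}
Only the implication (a)$\Rightarrow$(b) needs $\beta\rho\ge1$. In particular, (a) is necessary for (b) for all $\alpha>0$ and $\beta\ge0$.
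\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:exact}.
\end{IEEEproof}
\smallskip

The proof also shows that (a) is equivalent to
\begin{align}
q(z,x)>0\ \ \text{whenever}\ \ (z,x)\ne0,\ w(x,Ez)\ge0. \label{pos}
\end{align}
The constant $1$ in Theorem~\ref{th:exact} is the best possible.
\smallskip

\begin{theorem}\label{th:sharp}
For every $c\in[0,1)$ there are $\alpha,\beta,\rho$ with $\beta\rho=c$, a supply rate $w$, and a stable scalar linear plant satisfying Assumption~\ref{as:plant}, with the following property. For an exact discretization $(A,B)$ of the plant, $N=1$, and $F=\rho I$, statement (a) holds, but the linear system $\Sall$ with $f=\frac\rho2|z|^2$ and no inequality constraints has an eigenvalue with positive real part.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:sharp}.
\end{IEEEproof}
\smallskip

We now relate these results to earlier work. Put $p=1/K$ and replace $\sigma$ by its lower bound $\beta a$, which can only increase $w_p$. The last term of $w_p$ becomes $|2(1+\alpha\beta)Hz+Vx|^2/(4\alpha(1+\alpha\beta))$. Expanding it gives
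\begin{align}
w_{1/K}\le{}&-z\T Fz-\beta|Hz|^2-2\beta(Hz)\T Vx\nonumber\\
&+\frac{|Vx|^2}{4\alpha(1+\alpha\beta)}. \label{old}
\end{align}
For scalar $F$, the right side is the supply rate of \cite[Lemma~2]{YIH}, where $V\T V=A\T A$ is used. Hence the matrix $Q_{\rm all}$ of \cite[Theorem~1]{YIH} satisfies $Q_{\rm all}\succeq Q(\delta,1/K)$, and that theorem follows from Theorem~\ref{th:suff}. Two refinements are due to \cite{MKK}: for a quadratic cost the scalar bound may be replaced by the Hessian, and $\mu\to0$ if $g(0)<0$. Both still use (\ref{old}), and both are covered by Theorem~\ref{th:suff}. The port-Hamiltonian approach of \cite{GS,vdS} instead couples the optimizer to other systems through passive ports.

The filter $M$ is a multiplier of the type introduced for static monotone nonlinearities in \cite{BW,OShea,ZF}, and deriving such multipliers from convexity is a known technique; see, e.g., \cite{Scherer}. The passivity of (\ref{pd2}) is also known \cite{Yamashita}. What Lemma~\ref{le:mult} adds is that this multiplier remains valid in the presence of the projected integrator (\ref{pd2}) with nonlinear convex constraints. Quadratic bounds on the exact optimizer, as used for (a)$\Rightarrow$(c), are standard \cite{Primbs,HW}.
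\smallskip

\begin{remark}\label{re:role}(Roles of $\alpha$ and $\beta$)
Statement (a) depends on $(\alpha,\beta)$ only through $\gamma$. Write $q_\gamma$ for $q$. For $0<\gamma'<\gamma$,
\[
q_{\gamma'}=(\gamma'/\gamma)\,q_\gamma+(1-\gamma'/\gamma)\,z\T Fz .
\]
By (\ref{pos}), statement (a) therefore holds exactly on an interval $0<\gamma<\gamma^*$, with $\gamma^*\in[0,\infty]$. As $Q_0$ is affine in $(\gamma,\delta)$, finding $\gamma^*$ is a semidefinite program. No design with $\gamma\ge\gamma^*$ satisfies (b). Conversely, let $\gamma<\gamma^*$ and $\beta>0$. Replacing $(f,F,\rho,\alpha,\beta)$ by $(kf,kF,k\rho,\alpha/k,k\beta)$ changes neither $z_\gamma$ nor (a), and multiplies $\beta\rho$ by $k^2$. So (b) can always be obtained by rescaling, with the same steady-state control law.
\end{remark}
\smallskip

\begin{remark}\label{re:rob}(Robustness)
Statement (a) forces $Q_c\prec0$, so no stability test for the whole class can dispense with open-loop stability. Necessity does not hinge on unusual constraints: if $Q_c\prec0$ and $\gamma>\gamma^*$, a spurious equilibrium occurs already for a linear plant and a quadratic cost in the class, with no inequality constraints (Appendix~\ref{ap:exact}). Finally, running the whole controller $\zeta$ times faster, as in \cite{MKK}, amounts to replacing $(\phi,\mathcal S)$ by $(\phi/\zeta,\zeta\mathcal S)$. Theorems~\ref{th:suff} and \ref{th:exact} thus hold for every speed $\zeta>0$.
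\end{remark}

\subsection{Extension to Tracking}
Assumption~\ref{as:fg} allows nonzero multipliers at the origin. This permits constant references and disturbances, including those that leave constraints active in steady state.
\smallskip

\begin{corollary}\label{co:track}
Consider $\dot x=A_cx+B_cu+d$ with constant $d$, and let Assumption~\ref{as:plant} hold for $d=0$. Let $f(z)-\frac12z\T Fz$ and $g$ be convex with locally Lipschitz gradients, and let $g(z)<0$ for some $z$. If $Q(\delta,p)\prec0$ for some $\delta,p>0$, then every solution of $\Sall$ converges to an equilibrium, and all equilibria share the same $(x,z,\lambda)$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{ap:track}.
\end{IEEEproof}

\section{Numerical Examples}
Both examples can be checked by hand. Let $h$ consist of the model equations only, and let $F={\rm blkdiag}(F_uI,F_xI)$ with scalars $F_u,F_x>0$. Dropping the nonnegative terms of $q$ that belong to later stages and minimizing over $x_1$ gives, with $u=Ez$,
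\begin{align}
q\ge F_u|u|^2+\frac{\gamma}{F_x+\gamma}\Big[&F_x\big(|Bu|^2+(Bu)\T Ax\big)\nonumber\\
&-\tfrac\gamma4|Ax|^2\Big]. \label{low}
\end{align}
For $N=1$ the bound is attained.

\subsection{DC Motor}
The example of \cite{YIH} has
\[
A_c=\begin{bmatrix}-4&-0.03\\0.75&-10\end{bmatrix},\qquad B_c=\begin{bmatrix}2\\0\end{bmatrix},
\]
with $w=x\T(A_cx+B_cu)$, time step $0.1$, $F_u=\rho=2$, and $F_x=2000$. Its Case~3, $(\alpha,\beta)=(10,1000)$, reproduces MPC closely but is not certified there. In this case $\gamma=2000.1$.

We have $x\T A_cx\le-3.96|x|^2$, so $|A|^2\le0.46$. Also $|B|^2\ge0.027$ and $B\T A\approx[\,0.1107\ \ 0.0015\,]$. Let $i$ be the first component of $x$. If $w\ge0$, then $iu\ge1.98|x|^2$ and $|u|\ge1.98|x|$. Hence
\begin{align*}
|Bu|^2+(Bu)\T Ax&\ge0.027u^2-0.002|u||x|+0.11\,iu\\
&\ge0.31|x|^2 .
\end{align*}
The bracket in (\ref{low}) is then at least $(620-0.115\gamma)|x|^2$. Since $q(z,0)>0$ for $z\neq0$, (\ref{pos}) holds for $\gamma\le5000$. Case~3 is therefore globally stable for every horizon, every plant in the class, and all constraints allowed by Assumption~\ref{as:fg}.

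For a bound in the other direction, take $x=[\,1\ \ 0\,]\T$ and $u_0=2$, so that $w=0$. Put $x_1=Bu_0+\frac12Ax$, and let the later states follow the model with zero input. Then $|x_1|^2\le0.45$, $\sum_j|x_j|^2\le1$, and $(Hz)\T h=-\frac14|Ax|^2\le-0.11$. Thus $q\le4F_u+F_x-0.11\gamma$, and $5000<\gamma^*<20000$. If only the scalar bound $F=2I$ is used, as in \cite{YIH}, the same point gives $\gamma^*<100$. No analysis based on that bound and the supply rate alone can certify Case~3.

\subsection{Plants with Bounded Gain}
The previous example benefits from the matrix $F$. To isolate the effect of the new supply rate, let $n=m=N=1$, $A=1$, $F=\rho I$, and $w=k^2u^2-x^2$. By (\ref{low}), statement (a) holds if and only if
\[
k<\frac2\gamma\Big(\sqrt{\rho(\rho+\gamma)(1+B^2)}-\rho|B|\Big).
\]
Evaluating (\ref{old}) at $z=[\,1\ \ 0\,]\T$ and $x=-k\,{\rm sign}B$ shows that the condition of \cite{YIH,MKK} requires $k^2<4\alpha(1+\alpha\beta)(\rho+\beta B^2)$. Take $\alpha=\beta=1/\rho$ and $B^2=\rho$, and let $\rho\to\infty$. The earlier condition then requires $k<2+o(1)$, whereas the exact limit on $k$ is $(2\sqrt2-2+o(1))\sqrt\rho$.

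\section{Concluding Remarks}
For $\beta\rho\ge1$, robust stability of iMPC over a dissipativity class was characterized by one linear matrix inequality. Over that class, the primal-dual algorithm is as robust as an instantaneous solver of the penalized problem. Below the threshold, its dynamics can cause instability.

The exact condition for $\beta\rho<1$ remains open. Necessity refers to the whole class, so a particular plant with particular constraints may be stable beyond $\gamma^*$. Unstable plants, constraint satisfaction during transients, and sampled-data implementation were not treated.

\appendix

\subsection{Proof of Lemma~\ref{le:mult}}\label{ap:mult}
Define
\[
L(z,\mu):=f(z)-f(0)-\tfrac b2|z|^2+\mu\T g(z).
\]
This function is affine in $\mu$ and, since $b\le\rho$, convex in $z$ for $\mu\ge0$. The value and the gradient of $L(\cdot,\mu^e)$ vanish at $0$, so $L(\cdot,\mu^e)\ge0$.

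Along the trajectory, put $e:=\nabla_zL(z,\mu)$ and $\kappa:=z\T e-L(z,\mu)$. Then $\dot r=-br+e$. By convexity,
\begin{align}
L(z',\mu(\tau))\ge e(\tau)\T z'-\kappa(\tau)\quad\text{for all }z',\tau. \label{tan}
\end{align}
Taking $z'=0$ gives $\kappa\ge-\mu\T g(0)\ge0$. Introduce the filters
\begin{align*}
\dot{\bar\kappa}&=-b\bar\kappa+\kappa, & \bar\kappa(0)&=0,\\
\dot{\bar\mu}&=b(\mu-\bar\mu), & \bar\mu(0)&=\mu^e .
\end{align*}
Both $\bar\kappa$ and $\bar\mu$ are nonnegative. Since $L$ is affine in $\mu$, (\ref{tan}) yields
\begin{align*}
L(z',\bar\mu(t))&={\rm e}^{-bt}L(z',\mu^e)+\!\int_0^t\! b\,{\rm e}^{-b(t-\tau)}L(z',\mu(\tau))\,d\tau\\
&\ge b\,r(t)\T z'-b\bar\kappa(t).
\end{align*}
We apply this with $z'=z(t)$ and obtain
\begin{align*}
z\T\dot r&=\kappa+L(z,\mu)-b\,r\T z\\
&\ge\kappa-b\bar\kappa+L(z,\mu)-L(z,\bar\mu)\\
&=\dot{\bar\kappa}+(\mu-\bar\mu)\T g(z).
\end{align*}
By (\ref{proj}) and $\bar\mu\ge0$,
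\[
(\mu-\bar\mu)\T g(z)\ge(\mu-\bar\mu)\T\dot\mu
=\frac{d}{dt}\frac{|\mu-\bar\mu|^2}{2}+b|\mu-\bar\mu|^2 .
\]
Hence $z\T\dot r\ge\frac d{dt}\big(\bar\kappa+\frac12|\mu-\bar\mu|^2\big)$. The function in parentheses is nonnegative and starts at $\frac12|\mu(0)-\mu^e|^2$. Integration completes the proof.

\subsection{Proof of Lemma~\ref{le:diss}}\label{ap:diss}
Write $y:=Hz$, $\ell:=K\lambda$, $\nu:=\ell+\beta\dot\ell$, and $\vartheta:=(b-a)/a\ge0$. Equations (\ref{pd1}) and (\ref{pd3}) read
\begin{align}
-H\T\nu=\dot z+\nabla f(z)+\nabla g(z)\mu,\quad \dot\ell=a(\gamma h-\ell). \label{re}
\end{align}

{\it Step 1: filtering.} Let $\dot{\bar\ell}=-b\bar\ell+\ell$ with $\bar\ell(0)=0$, and define
\[
\omega:=\ell+\vartheta\dot{\bar\ell},\qquad v:=\bar\ell+\beta\dot{\bar\ell},\qquad r:=-H\T v-z .
\]
We have $\dot\omega+b\omega=(1+\vartheta)\dot\ell+b\ell=b\gamma h$. Also $\dot v+bv=\nu$, so $r$ satisfies (\ref{filter}) by (\ref{re}). The initial values are $\omega(0)=(b/a)\ell(0)$ and $r(0)=-\beta H\T\ell(0)-z(0)$.

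Put $\xi:=\gamma h-\omega$, so that $\dot\omega=b\xi$. Then
\[
\nu+\vartheta\dot v=\omega+\beta\dot\omega=\gamma h-(1-\sigma)\xi .
\]
Multiply this by $-y\T$ and use (\ref{re}) and $-H\T\dot v=\dot z+\dot r$:
\begin{align}
&(1+\vartheta)z\T\dot z+z\T(\nabla f(z)+\nabla g(z)\mu)+\vartheta z\T\dot r\nonumber\\
&\qquad=-\gamma y\T h+(1-\sigma)y\T\xi. \label{id}
\end{align}

{\it Step 2: the unfiltered gradient.} Convexity of $g$ and $g(0)\le0$ give $z\T\nabla g(z)\mu\ge\mu\T g(z)$. Convexity and $\mu^e\in\mathcal M$ give
\[
z\T\nabla f(0)=-z\T\nabla g(0)\mu^e\ge-(\mu^e)\T g(z).
\]
With (\ref{sector}) and (\ref{proj}), it follows that
\begin{align}
z\T(\nabla f(z)+\nabla g(z)\mu)\ge z\T Fz+(\mu-\mu^e)\T\dot\mu. \label{pas}
\end{align}

{\it Step 3: storage.} Let
\[
U:=\frac{1+\vartheta}{2}|z|^2+\frac12|\mu-\mu^e|^2+\frac{(1-\sigma)p}{2b\gamma}|\omega|^2 .
\]
The last term has the derivative $(1-\sigma)(p\,h\T\xi-p|\xi|^2/\gamma)$. From (\ref{id}) and (\ref{pas}),
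\begin{align}
\dot U+\vartheta z\T\dot r&\le-q+(1-\sigma)\Big[(y+ph)\T\xi-\frac p\gamma|\xi|^2\Big]\nonumber\\
&\le w_p(z,x), \label{U}
\end{align}
where the second inequality maximizes over $\xi$.

If $b=a$, then $\vartheta=0$, and integrating (\ref{U}) proves the lemma. Otherwise $b\le\rho$, and Lemma~\ref{le:mult} applies to $r(t)-{\rm e}^{-bt}r(0)$. It gives
\[
-\int_0^T\! z\T\dot r\,dt\le\tfrac12|\mu(0)-\mu^e|^2+\int_0^T\! b\,{\rm e}^{-bt}z\T r(0)\,dt .
\]
By Young's inequality, $\vartheta$ times the last integral is at most $\varepsilon\int_0^T|z|^2dt+\vartheta^2b|r(0)|^2/(8\varepsilon)$. Since $\omega(0)$ and $r(0)$ are linear in $(z(0),\lambda(0))$, integrating (\ref{U}) again proves the lemma.

\subsection{Proof of Theorem~\ref{th:suff}}\label{ap:suff}
Choose $\varepsilon>0$ with $Q(\delta,p)\preceq-2\varepsilon I$, and fix $\mu^e\in\mathcal M$. Set
\[
D:=\mathcal S(x)+|z|^2+|\mu-\mu^e|^2+|\lambda|^2,\qquad \psi:=(x,z,\lambda).
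\]
Add $\delta$ times the integrated dissipation inequality of the plant to the inequality of Lemma~\ref{le:diss}. This bounds $\mathcal S(x(T))$, $|z(T)|^2$, $|\mu(T)-\mu^e|^2$, and $\int_0^T(|x|^2+|z|^2)dt$ by constant multiples of $D(0)$. The system (\ref{pd3}) is linear and exponentially stable, so $|\lambda(T)|^2$ and $\int_0^T|\lambda|^2dt$ are bounded by multiples of $|\lambda(0)|^2+\int_0^T|h|^2dt$. Thus, for a constant $C_1$ independent of $T$ and of the solution,
\begin{align}
D(T)+\int_0^T|\psi|^2dt\le C_1D(0). \label{D}
\end{align}
This proves that $(0,0,\mu^e,0)$ is Lyapunov stable, and that solutions are bounded and exist for all time. Their derivatives are then bounded too. Barbalat's lemma \cite{Khalil} gives $\psi\to0$.

By (\ref{pd1}) and (\ref{pd3}), $\dot z$ is a continuous function of the state, so it is uniformly continuous in time. Barbalat's lemma gives $\dot z\to0$. Hence every cluster point $\mu^\infty$ of $\mu(t)$ satisfies $\nabla f(0)+\nabla g(0)\mu^\infty=0$. If $g_i(0)<0$, then eventually $g_i(z)\le g_i(0)/2$, so $\mu_i$ reaches zero in finite time and stays there. Therefore $\mu^\infty\in\mathcal M$. The solution comes arbitrarily close to the Lyapunov stable point $(0,0,\mu^\infty,0)$, and so converges to it.

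Finally, let $g(0)<0$. Then $\mathcal M=\{0\}$, $\nabla f(0)=0$, and $\mu(t)=0$ for large $t$. Near the origin, $\mathcal S(x)=O(|x|^2)$. Put $Y(t):=\int_t^\infty|\psi|^2d\tau$. For large $t$, applying (\ref{D}) from time $t$ gives $Y\le C_2|\psi|^2=-C_2\dot Y$, so $Y$ decays exponentially. Local Lipschitz continuity gives $|\dot\psi|\le C_3|\psi|$ for large $t$. Hence $|\psi(t)|^2\le2C_3Y(t)$, which completes the proof.

\subsection{Proof of Theorem~\ref{th:exact}}\label{ap:exact}
{\it (a)$\Leftrightarrow$(\ref{pos}).} Clearly (a) implies (\ref{pos}). For the converse we use Yuan's lemma \cite{Yuan}: if the maximum of two real quadratic forms is nonnegative everywhere, then some convex combination of them is positive semidefinite. By (\ref{pos}) and compactness of the unit sphere, $\max\{q,-w\}\ge\varepsilon|(z,x)|^2$ for some $\varepsilon>0$. Subtracting $\varepsilon|(z,x)|^2$ from both forms and applying the lemma gives $(1-t)q-tw\ge\varepsilon|(z,x)|^2$ for some $t\in[0,1]$. Definiteness survives a small change of $t$, so we may take $0<t<1$. Then $\delta=t/(1-t)$ gives (a).

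{\it (a)$\Rightarrow$(b).} If $\beta\rho\ge1$, then $Q(\delta,p)=Q_0(\delta)$, and Theorem~\ref{th:suff} applies.

{\it (a)$\Rightarrow$(c).} The map $z_\gamma$ is Lipschitz by strong convexity. Let $z=z_\gamma(x)$. Since $0$ is feasible in (\ref{pen}), optimality gives $z\T(\nabla f(z)+\gamma H\T h)\le0$. As in Step~2 above, $z\T\nabla f(0)\ge-(\mu^e)\T g(z)\ge0$. With (\ref{sector}) we get $q(z,x)\le0$. Therefore $\delta\dot{\mathcal S}\le\delta w-q\le-\varepsilon|x|^2$ for some $\varepsilon>0$.

{\it (b)$\Rightarrow$(d) and (c)$\Rightarrow$(d).} A spurious equilibrium contradicts (b). It has $z=z_\gamma(x)$, so it also contradicts (c).

{\it (d)$\Rightarrow$(a).} Suppose that (\ref{pos}) fails. Then there is $(\bar z,\bar x)\ne0$ such that, with $\bar u:=E\bar z$,
\[
\bar w:=w(\bar x,\bar u)\ge0,\qquad q(\bar z,\bar x)\le0 .
\]
Since $q(z,0)>0$ for $z\ne0$, we have $\bar x\ne0$.

We first construct the plant. Put $\pi(x):=\bar x\T x/|\bar x|^2$ and
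\[
P(x,u):=(u-\pi(x)\bar u)\T R_c(u-\pi(x)\bar u)+\bar w\,\pi(x)^2\ge0 .
\]
The form $w-P$ has no term quadratic in $u$, so $w-P=x\T(A_0x+B_cu)$ for some matrices $A_0$, $B_c$. It vanishes at $(\bar x,\bar u)$, so $v:=A_0\bar x+B_c\bar u$ is orthogonal to $\bar x$. Let
\[
A_c:=A_0-(v\bar x\T-\bar xv\T)/|\bar x|^2 .
\]
Then $A_c\bar x+B_c\bar u=0$. The correction is skew-symmetric, so $x\T(A_cx+B_cu)=w-P\le w$. This linear plant satisfies Assumption~\ref{as:plant} with $\mathcal S=\frac12|x|^2$.

Next put $\bar h:=h(\bar z,\bar x)$ and $\eta:=-F\bar z-\gamma H\T\bar h$, and take
\[
f(z)=\tfrac12z\T Fz,\qquad g(z)=\eta\T(z-\bar z).
\]
Then $g(0)=q(\bar z,\bar x)\le0$ and $g(\bar z)=0$. Substitution in (\ref{pd}) shows that $(\bar x,\bar z,1,\bar h/\alpha)$ is a spurious equilibrium, so (d) fails.

{\it The claim in Remark~\ref{re:rob}.} Let $Q_c\prec0$ and $\gamma^*<\gamma'<\gamma$, and let $(\bar z,\bar x)$ violate (\ref{pos}) for $\gamma'$. Then $\bar z\ne0$ because $\bar w\ge0$. Hence $(H\bar z)\T\bar h<0$, and $\eta\T\bar z=-q_\gamma(\bar z,\bar x)>0$. The cost $\frac12z\T\big(F+\eta\eta\T/(\eta\T\bar z)\big)z$ satisfies Assumption~\ref{as:fg} and has the gradient $-\gamma H\T\bar h$ at $\bar z$. With the plant above and no inequality constraints, $(x,z,\lambda)=(\bar x,\bar z,\bar h/\alpha)$ is a spurious equilibrium.

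\subsection{Proof of Theorem~\ref{th:sharp}}\label{ap:sharp}
Fix $\varepsilon>0$ with $c(1+2\varepsilon)<1$. For $B,\rho>0$ to be chosen below, put
\[
\beta=\frac c\rho,\quad \alpha=\theta=\varepsilon\rho,\quad A=\frac{4\rho}{4\rho+\gamma},\quad B_c=\frac{\theta B}{1-A}.
\]
The plant is $\dot x=-\theta x+B_cu$, with $w=-\theta x^2+B_cxu$ and $\mathcal S=\frac12x^2$. The pair $(A,B)$ is its exact zero-order-hold discretization with the step $-(\ln A)/\theta$.

If $x\ne0$ and $w\ge0$, then $u\ne0$ and $ABux\ge A(1-A)x^2$. Since $\rho(1-A)=\gamma A/4$, (\ref{low}) gives $q\ge\rho u^2>0$. Also $q(z,0)>0$ for $z\ne0$. Thus (\ref{pos}) holds, and so does (a).

By (\ref{re}), the controller is
\begin{gather*}
\dot u=-\rho u-B\nu,\qquad \dot x_1=-\rho x_1+\nu,\\
\dot\ell=-a\ell+a\gamma(Bu-x_1+Ax),\qquad \nu=\ell+\beta\dot\ell .
\end{gather*}
We have $ABB_c=4\rho\theta B^2/\gamma$. Substituting multiples of ${\rm e}^{st}$ shows that every root with ${\rm Re}\,s>0$ of
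\begin{align*}
&(s+\theta)(s+a)(s+\rho)\\
&\quad+(1+\beta s)\big[a\gamma(1+B^2)(s+\theta)+4a\rho\theta B^2\big]
\end{align*}
is an eigenvalue of $\Sall$. Here $a\gamma<2$ and $a=\varepsilon'\rho$, where $\varepsilon':=\varepsilon/(1+\varepsilon c)\le\varepsilon$. Replace $s$ by $\rho s$ and divide by $\rho^3$. For fixed $B$ and $\rho\to\infty$, the resulting monic cubic converges to
\[
(s+\varepsilon)(s+\varepsilon')(s+1)+k(1+cs),\qquad k:=4\varepsilon\varepsilon'B^2 .
\]
Write the limit as $s^3+a_2s^2+a_1s+a_0$. Its coefficients are positive, $a_2\le1+2\varepsilon$, and
\[
a_2a_1-a_0=k(ca_2-1)+O(1)\quad\text{as }k\to\infty .
\]
Since $ca_2<1$, we can fix $B$ so large that $a_2a_1<a_0$. By the Routh criterion, the limit then has two roots in the open right half-plane. By continuity of the roots, the same holds for all sufficiently large $\rho$.

\subsection{Proof of Corollary~\ref{co:track}}\label{ap:track}
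Since $Q_0(\delta)\preceq Q(\delta,p)\prec0$, we have $Q_c\prec0$. By Assumption~\ref{as:plant}, $A_cx+B_cu=0$ implies $w(x,u)\ge0$. Taking $u=0$ shows that $A_c$ is invertible. Define
\begin{align*}
X(z)&:=-A_c^{-1}(B_cEz+d),\\
\Phi(z)&:=\nabla f(z)+\gamma H\T h(z,X(z)).
\end{align*}
For $\tilde z=z-z'$ and $\tilde x=X(z)-X(z')$ we have $w(\tilde x,E\tilde z)\ge0$. Hence, for some $\varepsilon>0$,
\[
(\Phi(z)-\Phi(z'))\T\tilde z\ge q(\tilde z,\tilde x)\ge\varepsilon|\tilde z|^2 .
\]
The variational inequality of a continuous, strongly monotone map on a nonempty closed convex set has exactly one solution \cite{FP}. Let $z^e$ be this solution for $\Phi$ on $\{g\le0\}$, and put $x^e:=X(z^e)$ and $\lambda^e:=h(z^e,x^e)/\alpha$. The point $z^e$ minimizes $\Phi(z^e)\T z$ on $\{g\le0\}$, so Slater's condition provides a multiplier $\mu^e$ for which $(x^e,z^e,\mu^e,\lambda^e)$ is an equilibrium. Conversely, the $z$-component of every equilibrium solves the variational inequality, which proves uniqueness of $(x,z,\lambda)$.

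In the variables $(x-x^e,z-z^e,\mu,\lambda-\lambda^e)$, the loop is $\Sall$ with $d=0$, the cost $f(z^e+z)+K(\lambda^e)\T Hz$, and the constraint function $g(z^e+z)$. These satisfy Assumption~\ref{as:fg} with $\mu^e\in\mathcal M$, and Theorem~\ref{th:suff} gives convergence.

\end{document}
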